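# The Lifetime Price of Robustness in Ski Rental with Distributional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Fan (2026) seek the randomized ski rental policy that is cheapest under a predicted distribution $p$, subject to being $R$-competitive on every input. The constraint generally makes this policy more expensive than the best threshold for $p$. We ask whether a skier who returns every season must keep paying the difference. We impose $R$-competitiveness on the total cost of every finite sequence of seasons, and we study the least total excess cost over infinitely many seasons drawn from $p$.

Let $R$ exceed the optimal randomized ratio by $\delta>0$, and let $b$ be the buy cost. This *lifetime price* is always finite. Its worst case is $\Theta(b/\delta)$, against $\Theta(b\ln(1/\delta))$ for point predictions.

In the *discrete setting*, the price of a fixed prediction is $(\Delta/I)\ln(1/\delta)+O(1)$. Here $\Delta$ is the saving that the prediction offers per season, and $I$ is its Kullback–Leibler divergence from the distributions that witness the classical lower bound.

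In the *continuous setting*, the price can be exponentially smaller, and it is then determined by the fractal dimension of the prediction. It equals $(\Delta/J+o(1))\ln\ln(1/\delta)$, where $J$ integrates $\ln(2-d(x))$ over seasons shorter than $b$ and $d(x)$ is the local dimension of $p$.

## 1. Introduction

A skier who does not know the length of the season must decide when to stop renting and buy. The best randomized competitive ratio $R_0$ is about $e/(e-1)$ (Karlin et al., 1994). Kim and Fan (2026) give the skier a predicted distribution $p$ and minimize the expected cost under $p$, subject to a worst-case ratio $R=R_0+\delta$. When $\delta$ is small, this constraint removes almost all the benefit of the prediction.

Advice such as "one day with probability $0.8$, five days with probability $0.2$" naturally describes a recurring decision, and the user then cares about the total bill. Repeating a single-season policy pays for robustness forever. Yet a season that goes as predicted leaves part of the worst-case allowance unspent, and that part can cover a bolder decision later. We therefore ask:

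> If the prediction is correct, how much does it cost, in total, to remain $R$-competitive at all times against every sequence of seasons?

The answer depends on features of $p$ that its optimal threshold and expected competitive ratio do not reveal. Take $b=1$ in continuous time, and compare a point mass at $1/2$, the Cantor distribution, and the uniform distribution on $(0,1)$. All three recommend never buying, and all three promise the same saving. Their lifetime prices are asymptotically

$$0.420\,\ln\ln\tfrac1\delta,\qquad 0.926\,\ln\ln\tfrac1\delta,\qquad 0.582\,\ln\tfrac1\delta .$$

### 1.1 Contributions and Overview

First, we give a **Moving Clamp Policy**, whose permitted range of thresholds widens as savings accumulate. Its total excess cost is $O(b/\delta)$ for every prediction, and this is optimal in the worst case. For point predictions the worst case is $\Theta(b\ln(1/\delta))$. Distributional advice can thus be exponentially more expensive to robustify.

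Second, we determine the price of every finitely supported prediction in the discrete model, up to an additive constant. The optimal **Betting Algorithm** stakes its savings on a likelihood ratio, which it implements by a randomized buying day.

Third, we prove the **dimension formula** in continuous time. A small saving $w$ can grow to about $w^{1/(2-d)}$ in one season where the prediction has local dimension $d$, and no policy does better. The resulting doubly logarithmic law also holds in the discrete model for finitely supported predictions scaled to a buy cost $b\ge 2/\delta$.

### 1.2 Related Work

Purohit et al. (2018) introduced consistency–robustness trade-offs for ski rental with point predictions, and Wei and Zhang (2020) proved matching lower bounds. For distributional predictions, Kim and Fan (2026) proposed the Clamp Policy and the Water-Filling Algorithm. Cui and Dinitz (2026) bounded the additive loss in terms of the Wasserstein error. Our analysis uses their tail inequality for the optimal threshold and their idea of truncating it. All of these results concern one season.

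**Repeated decisions with a safety guarantee.** Harada et al. (2025) learn an unknown distribution in repeated stopping problems, including ski rental, while retaining a baseline guarantee under that distribution. Daniely and Mansour (2019) combine low regret with a competitive ratio, up to an additive term. Both obtain regret $\tilde O(\sqrt N)$ over $N$ rounds, without advice. Guarantees relative to a baseline also appear in Even-Dar et al. (2008) and Wu et al. (2016). The rule of risking only a small allowance plus past expected winnings comes from safe opponent exploitation (McCracken and Bowling, 2004; Ganzfried and Sandholm, 2015). We use this accounting and determine the least regret it permits.

**Betting and sequential testing.** Likelihood-ratio betting and its optimality for reaching a goal go back to Kelly (1956) and Breiman (1961). Against a convex family of distributions, the best bet comes from the reverse information projection (Grünwald et al., 2024). Section 4 applies these ideas, and its formula has the shape of the bandit bound of Lai and Robbins (1985). In Section 5 the likelihood ratio does not exist, and the answer comes from the limited bets that rent-or-buy decisions can implement. We know of no earlier counterpart to that result. Its covering arguments are standard in fractal geometry (Falconer, 1997).

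### 1.3 Organization

Section 2 defines the model. Section 3 gives bounds for all predictions. Sections 4 and 5 find the exact asymptotics in discrete and continuous time. Proofs are in Appendices A–C.

## 2. Preliminaries and Problem Setup

### 2.1 The Ski Rental Problem

The threshold $z$ rents for $z$ time units and then buys if the season continues. On a season of length $x$, its cost and the offline optimum are

$$C_z(x)=\min\{x,z\}+b\,\mathbb I(x>z),\qquad \mathrm{OPT}(x)=\min\{x,b\}.$$

We consider two models.

- In the **discrete model**, $b\ge2$, $x\ge1$ and $z\ge0$ are integers, and $R_0=1/(1-(1-1/b)^b)$. This is the model of Kim and Fan, with buying day $z+1$.
- In the **continuous model**, $b=1$, $x>0$ and $z\ge0$ are real, and $R_0=e/(e-1)$.

In both, $4/3\le R_0<2$. A *policy* $f$ is a distribution over thresholds, with cost $c_f(x)=\mathbb E_{z\sim f}C_z(x)$. We omit $z=\infty$, since no competitive policy uses it. The function $c_f$ is nondecreasing and at least $\mathrm{OPT}$.

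The classical policy $f_0$ of Karlin et al. (1994) satisfies $c_{f_0}(x)=R_0\mathrm{OPT}(x)$ for all $x$. In the discrete model its support is $\{0,\dots,b-1\}$. In the continuous model its CDF is $F_0(z)=(e^z-1)/(e-1)$ on $[0,1]$. The *gain* of a policy is

$$Y_f(x)=R_0\mathrm{OPT}(x)-c_f(x).$$

Thus $Y_{f_0}=0$ and $Y_f\le\mathrm{OPT}$. We write $Y_z$ for the gain of a single threshold.

### 2.2 Distributional Predictions

A *prediction* is a distribution $p$ of the season length $D$ with bounded support. Let $g_p(z)=\mathbb E_pC_z(D)$. This function is lower semicontinuous and eventually constant, so it has a minimizer $z^*$. Define

$$m=\mathbb E_p\mathrm{OPT}(D),\qquad \mathrm{CR}(p)=\frac{g_p(z^*)}{m},\qquad \Delta=\Delta(p)=R_0m-g_p(z^*)=\max_f\mathbb E_pY_f\ge0 .$$

### 2.3 Algorithms and Performance Metrics

An algorithm knows $p$. It chooses the policy $f_n$ for season $n$ as a measurable function of the earlier lengths $x_1,\dots,x_{n-1}$. Skis do not carry over between seasons. The adversary is oblivious, so dependence on earlier coin flips can be averaged out.

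Fix $0<\delta\le1$ and $R=R_0+\delta$. The *reserve* after $n$ seasons is

$$W_n=\sum_{i\le n}\bigl(R\,\mathrm{OPT}(x_i)-c_{f_i}(x_i)\bigr)=W_{n-1}+\delta\,\mathrm{OPT}(x_n)+Y_{f_n}(x_n),\qquad W_0=0 .$$

The algorithm is **$R$-robust** if $W_n\ge0$ for every $n$ and every sequence of lengths, including lengths outside the support of $p$. For $n=1$ this is the constraint of Kim and Fan.

When the lengths are independent with law $p$, the *regret* of season $n$ is $\mathbb E_pc_{f_n}-g_p(z^*)=\Delta-\mathbb E_pY_{f_n}\ge0$.

**Definition 2.1 (Lifetime Price).**
$$\Pi_\delta(p)=\inf_{R\text{-robust algorithms}}\ \mathbb E\sum_{n=1}^{\infty}\bigl(\Delta-\mathbb E_pY_{f_n}\bigr).$$

If $\Delta=0$, repeating $f_0$ gives price zero.

### 2.4 Hard Distributions

A distribution $q$, possibly unbounded, is **hard** if $\mathbb E_qY_z\le0$ for all $z$. These are the distributions on which no policy beats the ratio $R_0$. We use two examples.

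Let $\mu$ be the memoryless distribution with mean $b$, geometric or exponential according to the model. Direct computation gives $g_\mu\equiv b$. Averaging over $f_0$ gives $R_0\mathbb E_\mu\mathrm{OPT}=b$, so $\mathbb E_\mu Y_f=0$ for every $f$.

Let $\pi$ be obtained from $\mu$ by moving all mass on $[b,\infty)$ to the point $2b$. The moved mass is some $\theta\in[1/e,1/2]$. The move changes neither $\mathbb E\,\mathrm{OPT}$ nor $g(z)$ for $z<b$. For $z\ge b$ we have $g_\pi(z)\ge\mathbb E_\pi D\ge\mathbb E_\mu D=b$. Hence $\pi$ is hard.

## 3. Bounds for All Predictions

This section applies to both models.

### 3.1 The Moving Clamp Policy

Set $\gamma=R-\mathrm{CR}(p)=\delta+\Delta/m$ and $H=1200\,b/\gamma$. We have not optimized the constants.

**Definition 3.1 (Moving Clamp Policy).** When the reserve is $W$, let
$$s=\min\{1,W/H\},\qquad k=\tfrac12\max\{W,H\}.$$
With probability $s$, use the threshold $\min\{z^*,k\}$, rounded down in the discrete model. Otherwise use $f_0$.

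### 3.2 Performance Analysis

**Theorem 3.2 (Finite Lifetime Price).** Started from any reserve $w\ge0$, the Moving Clamp Policy keeps the reserve nonnegative on every sequence. Its total expected regret is at most
$$24H\ln\Bigl(1+\frac{H}{w+H\delta/\gamma}\Bigr).$$
In particular, with absolute constants,
$$\Pi_\delta(p)=O\Bigl(\frac b\gamma\ln\bigl(1+\frac\gamma\delta\bigr)\Bigr)=O(b/\delta).$$

If $\Delta>0$, then $H\le1200\,bm/\Delta$. So once the reserve reaches any fixed positive level, the remaining regret is bounded independently of $\delta$. Our later algorithms all finish in this way.

**Theorem 3.3 (Distributions versus Points).** For $\delta\le1/3600$, with absolute constants,
$$\sup_p\Pi_\delta(p)=\Theta(b/\delta),\qquad \sup_{p\text{ a point mass}}\Pi_\delta(p)=\Theta\bigl(b\ln(1/\delta)\bigr).$$

The expensive predictions lie at distance about $\delta$ from a hard distribution. They offer about $\delta b$ per season, and collecting it safely takes about $\delta^{-2}$ seasons of evidence.

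## 4. The Exact Price in Discrete Time

Define
$$I(p)=\inf\{\mathrm{KL}(p\,\|\,q):q\text{ is hard}\}.$$

**Theorem 4.1 (Divergence Formula).** In the discrete model, fix $b$ and a prediction $p$ with $\Delta>0$. Then $0<I(p)<\infty$ and, as $\delta\to0$,
$$\Pi_\delta(p)=\frac{\Delta(p)}{I(p)}\ln\frac1\delta+O(1).$$

### 4.1 Limits on the Growth of the Reserve

Under a hard distribution, the expected reserve grows by at most $\delta b$ per season. Faster growth under $p$ is therefore limited by the likelihood ratio.

**Lemma 4.2 (Change of Measure).** In either model, suppose $\Delta>0$, $q$ is hard, and $\ell=dp/dq$ exists with $\ell\le K$. Then $\beta=\mathbb E_q\sqrt\ell<1$, and
$$\Pi_\delta(p)\ge\frac{\Delta}{\mathrm{KL}(p\,\|\,q)}\,\ln\frac{\Delta(1-\beta)^2}{eK\delta b}.$$

The proof also shows that every single-season $R$-robust policy has regret at least $\Delta-K\delta b$. For small $\delta$, repeating any such policy, including the output of Water-Filling, has infinite total regret.

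### 4.2 The Betting Algorithm

**Lemma 4.3 (Implementing the Likelihood Ratio).** Under the hypotheses of Theorem 4.1, $0<I(p)<\infty$, and some hard $q^*$ attains $I(p)$. Let $\ell=p/q^*$ on the support of $p$ and $\ell=0$ elsewhere. There are a policy $f^\circ$ and a number $w_0>0$, both independent of $\delta$, such that
$$Y_{f^\circ}(x)\ge w_0\bigl(\ell(x)-1\bigr)\qquad\text{for all }x .$$

**Algorithm 1 (Betting).**

1. While $W<w_0$, use $f^\circ$ with probability $W/w_0$ and $f_0$ otherwise.
2. When the reserve first reaches $w_0$, switch permanently to the Moving Clamp Policy.

### 4.3 A Concrete Example

Kim and Fan illustrate their model with $b=3$, $p(1)=0.8$ and $p(5)=0.2$. Here $R_0=27/19$, $m=1.4$ and $g_p(z^*)=1.6$, so $\Delta=37/95$.

A hard $q$ makes all thresholds in the support of $f_0$ equally costly. This forces $q(1)=1/3$ and $q(2)=2/9$. Placing the remaining mass $4/9$ on day $5$ gives a hard distribution, which must be $q^*$. Thus $I(p)=0.8\ln2.4+0.2\ln0.45\approx0.541$, and the coefficient in Theorem 4.1 is about $0.720$. Asymptotically, halving $\delta$ adds about half of one day's rent to the skier's lifetime cost.

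## 5. The Exact Price in Continuous Time

### 5.1 Available Bets

**Lemma 5.1 (Lipschitz Bets).** Let $h:[0,\infty)\to[0,\infty)$ be $\frac18$-Lipschitz and vanish at $0$ and on $[1,\infty)$. Then some policy $f$ has $Y_f=h-\mathbb E_\mu h$.

We call this policy *the bet $h$*. It stakes $\mathbb E_\mu h$ and returns $h(x)$. For predictions with a density, such bets give the same form of answer as in discrete time.

**Proposition 5.2 (Densities).** If $p$ has a bounded density supported in $[0,1]$, then
$$\Pi_\delta(p)=\Bigl(\frac{\Delta}{\mathrm{KL}(p\,\|\,\mu)}+o(1)\Bigr)\ln\frac1\delta .$$

### 5.2 The Dimension Formula

For singular $p$, unrestricted bets would give a positive return for no stake. Ski rental does not allow this: because costs are monotone, a return of height $r$ must extend over a width of order $r$. A prediction of dimension $d$ is covered by about $r^{-d}$ intervals of that width, so the total stake is about $r^{2-d}$. This suggests that $\ln\ln(1/W)$ falls by $\ln(2-d)$ per season.

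For $0<x<1$, the *local dimension* of $p$ is
$$d(x)=\lim_{r\downarrow0}\frac{\ln p([x-r,x+r])}{\ln r}.$$
When this limit exists $p$-almost everywhere on $(0,1)$, it lies in $[0,1]$ almost everywhere, and we define
$$J(p)=\int_{(0,1)}\ln\bigl(2-d(x)\bigr)\,dp(x).$$

**Theorem 5.3 (Dimension Formula).** In the continuous model, let $p$ be a prediction with $\Delta>0$ and no atom at $1$, whose local dimension exists $p$-almost everywhere on $(0,1)$. Then
$$\lim_{\delta\to0}\frac{\Pi_\delta(p)}{\ln\ln(1/\delta)}=\frac{\Delta(p)}{J(p)},$$
where the limit is $+\infty$ if $J(p)=0$.

Only seasons that end before the break-even time contribute to $J$. Atoms after that time contribute nothing.

The optimal algorithm bets at all scales at once. Fix an integer $k\ge1$. For $r\in\{e^{-1},\dots,e^{-k}\}$, call $(y,r)$ *heavy* if
$$[y-2r,y+2r]\subseteq[0,1]\qquad\text{and}\qquad p([y-r,y+r])\ge4k\,e^kr^2 .$$
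Define
$$h_k(x)=\tfrac18\sup_{(y,r)\text{ heavy}}\bigl(2r-|x-y|\bigr)^+,$$
with $h_k=0$ if no pair is heavy.

**Algorithm 2 (Multiscale Betting, with parameter $0<w_1\le1/e$).**

1. Use $f_0$ until a season with $\mathrm{OPT}(x)\ge m$ has occurred.
2. While $W<w_1$, use the bet $h_k$ with $k=\lceil\ln(1/W)\rceil$.
3. Switch permanently to the Moving Clamp Policy.

**Corollary 5.4 (Large Buy Cost).** Let $p$ be supported on finitely many positive rationals other than $1$, with $\Delta(p)>0$ and $p((0,1))>0$. For each $\delta$, choose an integer $b\ge2/\delta$ that makes $bD$ integer-valued, and let $p_b$ be the law of $bD$. In the discrete model with buy cost $b$,
$$\Pi_\delta(p_b)=(1+o(1))\,\frac{b\,\Delta(p)}{p((0,1))}\,\log_2\ln\frac1\delta ,$$
where $\Delta(p)$ is computed in the continuous model.

### 5.3 Case Study

The table evaluates Proposition 5.2 and Theorem 5.3, with rounded coefficients. Its last row is the bimodal distribution from the experiments of Kim and Fan, rescaled to $b=1$.

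| Prediction | $\Delta$ | Rate | Leading term of $\Pi_\delta$ |
|---|---|---|---|
| Uniform on $(0,1)$ | $0.291$ | $\mathrm{KL}=1/2$ | $0.582\ln(1/\delta)$ |
| Cantor distribution | $0.291$ | $J=\ln(2-\log_32)$ | $0.926\ln\ln(1/\delta)$ |
| Point mass at $1/2$ | $0.291$ | $J=\ln2$ | $0.420\ln\ln(1/\delta)$ |
| Mass $0.7$ at $0.6$, mass $0.3$ at $2.4$ | $0.239$ | $J=0.7\ln2$ | $0.493\ln\ln(1/\delta)$ |

## 6. Conclusion

With a correct distributional prediction, any competitive ratio above the optimal one can be maintained forever at finite total cost. We determined the worst-case order of that cost and its leading constant for fixed predictions. The constant is a divergence in discrete time and a function of local dimension for singular predictions in continuous time.

Our robustness guarantees hold for arbitrary inputs, but our regret bounds assume that the prediction is exact. The dependence of regret on prediction error remains open.

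## A. Proofs of Theoretical Results in Section 3

### A.1 Proof of Theorem 3.2 (Finite Lifetime Price)

Consider a season with reserve $W$, and let $z\le k$ be the clamped threshold. The reserve changes by $X=\delta\,\mathrm{OPT}+sY_z$. Note that $\delta\le\gamma<2$, so $k\ge H/2\ge b$.

**Robustness.** If $x\le z$, then $Y_z(x)\ge-z$. If $x>z$, then $Y_z(x)\ge\min\{z,b\}-b-z=-\max\{z,b\}$. Hence, for every $x$,
$$X(x)\ge-sk=-W/2. \tag{1}$$

**The cost of clamping.** Let $T=\min\{D,z^*\}$. For any threshold $t<z^*$, the inequality $g_p(z^*)\le g_p(t)$ gives
$$\mathbb E(T-t)^+\le b\,\mathbb P(T>t).$$
Both sides vanish for $t\ge z^*$. Integrate over $t\ge0$, or sum in the discrete model, to obtain
$$\mathbb ET^2\le2b\,\mathbb ET\le2b\,g_p(z^*)\le4bm.$$

Let $\rho=g_p(z)-g_p(z^*)$. If $z\ne z^*$, then $z^*>k$ and $\rho\le b\,\mathbb P(D>z)=b\,\mathbb P(T>k)$. In all cases, therefore,
$$\rho\le\frac{4b^2m}{k^2}\le\frac{\gamma m}{2}\cdot\frac{H^2}{\max\{W,H\}^2}. \tag{2}$$
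In particular $g_p(z)\le3m$. Since $b\,\mathbb P(D>z)\le g_p(z)$,
$$\mathbb EC_z^2\le2\,\mathbb ET^2+2b^2\,\mathbb P(D>z)\le14bm,\qquad \mathbb EY_z^2\le R_0^2\,\mathbb E\,\mathrm{OPT}^2+\mathbb EC_z^2\le18bm .$$

**Moments of the increment.** Put $a=H\delta/\gamma\le H$, $u=a+W$ and $v=a+\min\{W,H\}$. Then $v\le u$ and $v/H=\delta/\gamma+s$. Using $\Delta=(\gamma-\delta)m$ and (2),
$$\mathbb EX=\delta m+s(\Delta-\rho)\ge m\Bigl(\delta(1-s)+\frac{s\gamma}2\Bigr)\ge\frac m4(\delta+s\gamma)=\frac{m\gamma v}{4H}.$$
The last inequality uses $\gamma\ge\delta$ and $s\le1$. The triangle inequality in $L^2$, with $\delta\le2\delta/\gamma$, gives
$$\mathbb EX^2\le18\,bm\,v^2/H^2 .$$

**Potential.** Let
$$\phi(u)=\ln(1+H/u),\qquad \psi(u)=-\phi'(u)=\frac{H}{u(u+H)}.$$
For $\xi\ge u/2$ we have $\phi''(\xi)\le2\psi(\xi)/\xi\le16\psi(u)/u$. By (1) and Taylor's theorem,
$$\phi(u)-\mathbb E\phi(u+X)\ge\psi(u)\Bigl(\mathbb EX-\frac{8\,\mathbb EX^2}{u}\Bigr)\ge\psi(u)\frac{m\gamma v}{H}\Bigl(\frac14-\frac{144}{1200}\Bigr)\ge\frac{m\gamma v}{8u(u+H)}. \tag{3}$$

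The regret of the season is $(1-s)\Delta+s\rho$.

- If $W\le H$, the regret is at most $\gamma m$. Also $v=u$ and $u+H\le3H$, so (3) is at least $m\gamma/(24H)$.
- If $W>H$, the regret is at most $\gamma mH^2/(2W^2)$. Also $v\ge H$, $u\le2W$ and $u+H\le3W$, so (3) is at least $m\gamma H/(48W^2)$.

In both cases the regret is at most $24H$ times the expected decrease of $\phi$. Since $\phi\ge0$, summing over seasons bounds the total by $24H\phi(a+w)$. The final claims follow from $w=0$ and $\ln(1+t)\le t$. ∎

### A.2 Proof of Theorem 3.3 (Distributions versus Points)

Both upper bounds follow from Theorem 3.2, since a point mass has $\mathrm{CR}(p)=1$ and hence $1/3\le\gamma<2$.

**Point predictions.** Let $\nu$ be the point mass at $2b$. Apply Lemma 4.2 with $p=\nu$ and $q=\pi$. Here $\Delta\ge b/3$, $K=1/\theta\le e$, $\mathrm{KL}(\nu\|\pi)\le1$ and $\beta=\sqrt\theta\le2^{-1/2}$. This gives
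$$\Pi_\delta(\nu)\ge\frac b3\ln\frac1{260\,\delta}=\Omega\bigl(b\ln(1/\delta)\bigr).$$

**General predictions.** Let $\varepsilon=12\delta\le1/300$, $N=\lfloor(300\varepsilon)^{-2}\rfloor$ and $p_\pm=\pi\pm\varepsilon(\nu-\pi)$. Both $p_\pm$ are distributions. We bound the price of $p_+$.

Define $A(f)=Y_f(2b)-\mathbb E_\pi Y_f$. On $(0,2b]$ we have $-2b\le Y_f\le b$, so $|A(f)|\le3b$. Since $\pi$ is hard,
$$\mathbb E_{p_\pm}Y_f\le\pm\varepsilon A(f).$$
Buying immediately has zero expected gain under $\pi$, so $\Delta(p_+)\ge\varepsilon(R_0-1)b\ge\varepsilon b/3$.

Fix an $R$-robust algorithm and let $S=\sum_{n\le N}A(f_n)$. Write $\mathbb E_\pm$ for expectation when the lengths have law $p_\pm$. Robustness gives
$$0\le\mathbb E_-W_N\le N\delta b-\varepsilon\,\mathbb E_-S .$$

The two laws agree conditionally on $D\ne2b$, and $p_-(2b)\in[0.2,0.5]$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(p_+\|p_-)\le(2\varepsilon)^2/0.16=25\varepsilon^2$. By Pinsker's inequality, the $N$-fold products are within total variation distance $4\varepsilon\sqrt N\le1/75$. Since $|S|\le3bN$, we get $\mathbb E_+S\le\mathbb E_-S+6bN/75$.

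The regret under $p_+$ during the first $N$ seasons is therefore at least
$$\frac{N\varepsilon b}3-\varepsilon\,\mathbb E_+S\ge N\varepsilon b\Bigl(\frac13-\frac1{12}-\frac6{75}\Bigr)\ge\frac{N\varepsilon b}6=\Omega(b/\delta).\qquad∎$$

## B. Proofs of Theoretical Results in Section 4

### B.1 Proof of Lemma 4.2 (Change of Measure)

**An enlarged reserve.** Every $R$-robust algorithm satisfies
$$\sum_{i\le n}\bigl(Y_{f_i}(x_i)+\delta b\bigr)\ge0\qquad\text{for all }n\text{ and all sequences}. \tag{4}$$
Let $U_n$ be this sum plus $\delta b$, and define $B_n(x)=U_{n-1}+Y_{f_n}(x)$. By (4),
$$B_n\ge0\text{ everywhere},\qquad U_0=\delta b,\qquad U_n=B_n(x_n)+\delta b . \tag{5}$$
Since $q$ is hard, $\mathbb E_qB_n\le U_{n-1}$. Hence $\mathbb E_pY_{f_n}\le\mathbb E_pB_n\le KU_{n-1}$, and season $n$ has regret at least $(\Delta-KU_{n-1})^+$.

**Hitting times.** Since $\Delta>0$, we have $p\ne q$. Thus $\beta<1$, and $\kappa=\mathrm{KL}(p\|q)$ lies in $(0,\ln K]$. Draw the lengths from $p$, and set
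$$L_n=\prod_{i\le n}\ell(x_i),\qquad M_n=\sqrt{U_n/L_n}.$$
By (5), $M_n\le\sqrt{B_n(x_n)/L_n}+\sqrt{\delta b/L_n}$. Given the past, Jensen's inequality gives
$$\mathbb E_p\sqrt{B_n/\ell}\le\sqrt{\mathbb E_qB_n}\le\sqrt{U_{n-1}}.$$
So $M_n-\sum_{i=1}^n\sqrt{\delta b/L_i}$ is a supermartingale. Also $\mathbb EL_i^{-1/2}=\beta^i$. By optional stopping and Fatou's lemma, every almost surely finite stopping time $\tau$ satisfies
$$\mathbb EM_\tau\le\frac{\sqrt{\delta b}}{1-\beta}.$$

For $u>0$ let $\tau_u=\inf\{n\ge0:U_n\ge u\}$. If $\mathbb E\tau_u<\infty$, Jensen's inequality and Wald's identity give
$$\mathbb EM_{\tau_u}\ge\sqrt u\;\mathbb EL_{\tau_u}^{-1/2}\ge\sqrt u\;e^{-\kappa\mathbb E\tau_u/2}.$$
Whether or not $\mathbb E\tau_u$ is finite, it follows that
$$\mathbb E\tau_u\ge\frac1\kappa\ln\frac{u(1-\beta)^2}{\delta b}.$$

**Summation.** We have $(\Delta-KU)^+=K\int_0^{\Delta/K}\mathbb I(U<u)\,du$. The total expected regret is therefore at least
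$$K\int_0^{\Delta/K}\mathbb E\tau_u\,du\ge\frac\Delta\kappa\ln\frac{\Delta(1-\beta)^2}{eK\delta b}.\qquad∎$$

### B.2 Proof of Lemma 4.3 (Implementing the Likelihood Ratio)

**Reduction to finite dimension.** Let the integer $M\ge b$ bound the support of $p$. For $z\le M$, the gain $Y_z$ is constant on $x\ge M+1$. Let $\mathcal Q$ be the polytope of distributions $q$ on $\{1,\dots,M+1\}$ with $\mathbb E_qY_z\le0$ for $0\le z\le M$.

Capping lengths at $M+1$ maps every hard distribution into $\mathcal Q$. Conversely, take $q\in\mathcal Q$ and move its mass at $M+1$ to $M+b$. The result is hard, because $C_z\ge C_M$ on its support for every $z>M$. Neither operation changes $\mathrm{KL}(p\|q)$.

Hence $I(p)=\inf_{q\in\mathcal Q}\mathrm{KL}(p\|q)$. This is finite because $\mu$ is hard and has full support. It is attained, at some $q^*$, by compactness and lower semicontinuity. It is positive because $p$ is not hard.

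**Duality.** For $q\in\mathcal Q$, the derivative of $\mathrm{KL}(p\,\|\,(1-t)q^*+tq)$ at $t=0$ is $1-\mathbb E_q\ell$, and it must be nonnegative. By homogeneity, every nonnegative vector $q$ with $\langle q,Y_z\rangle\le0$ for all $z\le M$ satisfies $\langle q,\ell-1\rangle\le0$. Farkas' lemma provides $y_0,\dots,y_M\ge0$ with
$$\ell-1\le\sum_{z=0}^My_zY_z\qquad\text{on }\{1,\dots,M+1\}.$$
Both sides are constant for $x\ge M+1$, so the inequality holds for all $x$. Since $I(p)>0$, we have $\ell>1$ somewhere, so $y\ne0$. Take $w_0=1/\sum_zy_z$ and $f^\circ(z)=w_0y_z$. ∎

### B.3 Proof of Theorem 4.1 (Divergence Formula)

The lower bound is Lemma 4.2 with $q=q^*$.

For the upper bound, Step 1 of Algorithm 1 ensures
$$W_n\ge W_{n-1}\,\ell(x_n)+\delta$$
on every sequence. With Theorem 3.2, this proves robustness.

Now draw the lengths from $p$, and let $\tau\ge1$ be the first time that $W_\tau\ge w_0$. The reserve rises by at most $2b$ per season. So for $1\le n\le\tau$,
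$$\ln\delta+\sum_{i=2}^n\ln\ell(x_i)\le\ln W_n\le\ln(w_0+2b).$$
Apply Wald's identity at $\min\{\tau,n\}$ and let $n\to\infty$ to obtain
$$\mathbb E\tau\le1+\frac1{I(p)}\ln\frac{w_0+2b}\delta .$$
Each of these seasons has regret at most $\Delta$, because $\mathbb E_p\ell\ge e^{I(p)}\ge1$ implies $\mathbb E_pY_{f^\circ}\ge0$. The later seasons contribute $O(1)$ by Theorem 3.2. ∎

## C. Proofs of Theoretical Results in Section 5

### C.1 Proof of Lemma 5.1 (Lipschitz Bets)

Let $Y=h-\mathbb E_\mu h$. Since $0\le h\le1/16$, we have $|Y|\le1/16$. On $[0,1]$ define
$$G(x)=Y(x)+\int_0^xe^{x-t}\,Y(t)\,dt,\qquad F=F_0-G .$$
The integral term has derivative $G$ and vanishes at $0$, so $Y(x)=G(x)-\int_0^xG$.

We have $|G|\le e/16$. Thus, almost everywhere,
$$|G'|=|Y'+G|\le\frac18+\frac e{16}<\frac1{e-1}\le F_0',$$
so $F$ is increasing. Moreover $F(0)=\mathbb E_\mu h\ge0$. Since $Y$ is constant on $[1,\infty)$, we have $G(1)=e\,\mathbb E_\mu Y=0$, so $F(1)=1$.

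Hence $F$ is the CDF of a policy $f$ on $[0,1]$ whose only possible atom is at $0$. For $0<x\le1$,
$$c_f(x)=x-\int_0^xF+F(x)=R_0x-Y(x).$$
Both $Y_f$ and $Y$ are constant on $[1,\infty)$, so $Y_f=Y$. ∎

### C.2 Proof of Proposition 5.2 (Densities)

Here $\Delta=(R_0-1)m>0$. Let $\ell=dp/d\mu$, which is bounded, and let $\kappa=\mathrm{KL}(p\|\mu)$. Lemma 4.2 gives the lower bound.

Fix $0<\varepsilon<1/2$. Approximate $\ell$, boundedly and almost everywhere, by nonnegative Lipschitz functions that vanish outside $(0,1)$ and have $\mu$-mean one. By dominated convergence and concavity of the logarithm, one such function $\tilde\ell$ satisfies
$$\mathbb E_p\ln\bigl(\varepsilon+(1-\varepsilon)\tilde\ell\bigr)\ge(1-2\varepsilon)\kappa .$$
Choose $w_1\le\min\{\varepsilon,1/e\}$ so that $w_1\tilde\ell$ is $\frac18$-Lipschitz. Run Algorithm 2, using the bet $(1-\varepsilon)W\tilde\ell$ in Step 2.

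Step 1 lasts $O(1)$ seasons in expectation and leaves a reserve of at least $\delta m$. Step 2 multiplies the reserve by at least $\varepsilon+(1-\varepsilon)\tilde\ell(x)$, so the algorithm is robust. As in Appendix B.3, Wald's identity bounds the expected duration of Step 2 by
$$\frac{\ln(1/\delta)+O(1)}{(1-2\varepsilon)\kappa}.$$
Each of its seasons has regret at most $\Delta+\varepsilon$, and Step 3 contributes $O(1)$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### C.3 Proof of Theorem 5.3 (Dimension Formula)

The dyadic subintervals of $[0,1]$ with length $2^{-j}$ and mass below $2^{-j}/j^2$ have total mass at most $1/j^2$. By the Borel–Cantelli lemma, $d\le1$ almost everywhere. Set $d(x)=1$ for $x\ge1$, so that $J=\mathbb E_p\ln(2-d(D))$.

Both bounds use the nonincreasing potential
$$V(w)=\begin{cases}\ln\ln(1/w),&0<w\le1/e,\\0,&w>1/e.\end{cases}$$

#### Upper bound

Assume $J>0$, and consider Algorithm 2.

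**Step 1: the bet is affordable.** The function $h_k$ satisfies the hypotheses of Lemma 5.1. Fix a scale $r$, and choose a maximal disjoint family of intervals $[y-r,y+r]$ with $(y,r)$ heavy. It has at most $e^{-k}/(4kr^2)$ members.

Every heavy center at this scale lies within $2r$ of a chosen center. So all terms of $h_k$ at this scale are supported within $4r$ of the chosen centers. Their height is at most $r/4$. Summing over the $k$ scales,
$$\mathbb E_\mu h_k\le\int_0^1h_k\le k\cdot\frac{e^{-k}}{4kr^2}\cdot8r\cdot\frac r4=\frac{e^{-k}}2 .$$
With $k=\lceil\ln(1/w)\rceil$, a reserve $w$ therefore becomes at least $w/2+h_k(x)$. In particular, the algorithm is robust.

**Step 2: progress per season.** The potential decreases by at least
$$G_w(x)=V(w)-V\bigl(w/2+h_k(x)\bigr)\ge V(w)-V(w/2)\ge-1 .$$
We claim that, for almost every $x$,
$$\liminf_{w\to0}G_w(x)\ge\ln\bigl(2-d(x)\bigr). \tag{6}$$
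If $d(x)=1$, this follows from $V(w)-V(w/2)\to0$.

Otherwise $x\in(0,1)$. Fix $\alpha$ with $1/(2-d(x))<\alpha<1$, and take $r=e^{-\lceil\alpha k\rceil}$. For all large $k$,
$$\frac{p([x-r,x+r])}{r^2}=e^{(\alpha(2-d(x))+o(1))k}\ge4ke^k,$$
and $[x-2r,x+2r]\subseteq[0,1]$. So $(x,r)$ is heavy and $h_k(x)\ge r/4$. Hence
$$G_w(x)\ge\ln(k-1)-\ln(\alpha k+3)\longrightarrow\ln(1/\alpha).$$
Letting $\alpha$ decrease to $1/(2-d(x))$ proves (6).

**Step 3: total regret.** Fix $0<\varepsilon<J$. By (6) and Fatou's lemma, there is $w_1\le\min\{\varepsilon,1/e\}$, independent of $\delta$, such that $\mathbb E_pG_w\ge J-\varepsilon$ for all $w<w_1$.

The first phase of the algorithm has $O(1)$ expected regret and leaves a reserve of at least $\delta m$. Since $V\ge0$, the betting phase lasts at most $V(\delta m)/(J-\varepsilon)$ seasons in expectation. Each has regret at most $\Delta+\varepsilon$. The last phase contributes $O(1)$ by Theorem 3.2. Therefore
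$$\limsup_{\delta\to0}\frac{\Pi_\delta(p)}{\ln\ln(1/\delta)}\le\frac{\Delta+\varepsilon}{J-\varepsilon}.$$

#### Lower bound

Consider any algorithm satisfying (4). Fix a season $n$ and a history, and write $U=U_{n-1}$ and $B=B_n$ as in (5). Then $B\ge0$ and $\mathbb E_\mu B=U$. Since $U\ge\delta$, we also have $U_n\le U+B(x_n)$.

Because $c_{f_n}$ is nondecreasing and $Y_{f_n}\le\mathrm{OPT}$:

- (a) $B(x')\ge B(x)-2(x-x')$ for $0<x'\le x$;
- (b) $B$ is nonincreasing on $[1,\infty)$;
- (c) $B(x)\le U+x$.

**Step 1: large returns occur on few intervals.** For $r\ge U$, let $A_r=\{x\le1:B(x)\ge4r\}$. If $y\in A_r$, then $y\ge3r$ by (c), and $B\ge2r$ on $[y-r,y]$ by (a). This interval contributes at least $2r^2/e$ to $\mathbb E_\mu B$.

So any subset of $A_r$ with pairwise distances greater than $r$ has at most $2U/r^2$ points. Taking a maximal such subset shows that
$$A_r\text{ is covered by at most }2U/r^2\text{ intervals of length }2r. \tag{7}$$
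For $U\le1$, taking $r=2\sqrt U$ shows that $A_r$ is empty. Together with (b), this gives
$$B\le8\sqrt U\quad\text{everywhere}. \tag{8}$$
In particular, the season has regret at least $\Delta-8\sqrt U$.

**Step 2: progress per season.** The decrease $V(U)-V(U_n)$ is at most $G(x_n)$, where
$$G(x)=V(U)-V\bigl(U+B(x)\bigr).$$
By (8), $0\le G\le1$ for small $U$. We claim that
$$\mathbb E_pG\le J+o(1)\qquad\text{as }U\to0, \tag{9}$$
uniformly over the possible functions $B$.

Fix $\varepsilon>0$. For $x<1$, let $a(x)$ be the largest multiple of $\varepsilon$ strictly below $d(x)$, or $0$ if $d(x)=0$. It takes finitely many values almost everywhere. Given $0<r_0<1$, define
$$E_a=\bigl\{x<1:\ a(x)=a,\ \ p([x-t,x+t])\le t^a\text{ for all }0<t\le r_0\bigr\}.$$
By the definition of $d$, and since $p$ has no atom at $1$, we may fix $r_0$ so that $[1+r_0,\infty)\cup\bigcup_{a\le 1}E_a$ has mass at least $1-\varepsilon$.

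For $x\ge1+r_0$, property (b) gives $B(x)\,\mu([1,1+r_0])\le U$. So $G=o(1)$ uniformly on this set.

For $E_a$, take $r=U^{1/(2-a+\varepsilon)}\ge U$, with $U$ small enough that $2r\le r_0$. An interval of length $2r$ that meets $E_a$ has mass at most $(2r)^a\le2r^a$. By (7),
$$p(A_r\cap E_a)\le4Ur^{a-2}=4r^\varepsilon=o(1).$$
On $E_a\setminus A_r$ we have $U+B\le5r$ and $a\ge d(x)-\varepsilon$. Hence
$$G(x)\le\ln(2-a+\varepsilon)+o(1)\le\ln\bigl(2-d(x)\bigr)+2\varepsilon+o(1).$$
All these error terms are uniform in $x$ and $B$. Thus $\mathbb E_pG\le J+3\varepsilon+o(1)$, which proves (9).

**Step 3: total regret.** Fix $0<\varepsilon<\Delta$. By (8) and (9), there is $u_1\le1/e$, independent of $\delta$ and of the algorithm, with the following property. Whenever $U<u_1$, the season's regret is at least $\Delta-\varepsilon$, and the expected decrease of $V$ is at most $J+\varepsilon$.

Let $\tau=\inf\{n:U_n\ge u_1\}$. If $\mathbb E\tau=\infty$, the regret is infinite. Otherwise, since $0\le V(U_n)\le V(\delta)=V(U_0)$, optional stopping and bounded convergence give
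$$(J+\varepsilon)\,\mathbb E\tau\ge V(\delta)-V(u_1).$$
The total expected regret is therefore at least
$$\frac{\Delta-\varepsilon}{J+\varepsilon}\Bigl(\ln\ln\frac1\delta-V(u_1)\Bigr).$$
Letting $\delta\to0$ and then $\varepsilon\to0$ in the two bounds proves the theorem, including the case $J=0$. ∎

### C.4 Proof of Corollary 5.4 (Large Buy Cost)

Atoms have local dimension zero, so $J(p)=p((0,1))\ln2$. Write $R_b$ and $R_\infty$ for the discrete and continuous values of $R_0$. From $(1-1/b)/e\le(1-1/b)^b\le1/e$ we get
$$0\le R_\infty-R_b\le\frac{R_\infty^2}{eb}\le\frac1b\le\frac\delta2 .$$
Rounding a threshold down never increases its cost on an integer length. Hence the optimal expected cost for $p_b$ is $b$ times that for $p$.

For the upper bound, take a continuous $(R_\infty+\delta/2)$-robust algorithm, scale it by $b$, and round its thresholds down. The result is $(R_b+\delta)$-robust. Thus $\Pi_\delta(p_b)\le b\,\Pi_{\delta/2}(p)$.

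For the lower bound, take a discrete $(R_b+\delta)$-robust algorithm. Run it on the lengths $\lceil bx_i\rceil$ and divide its thresholds by $b$. The resulting continuous algorithm has cost at most
$$(R_b+\delta)\sum_{i\le n}\Bigl(\mathrm{OPT}(x_i)+\frac1b\Bigr)\le\sum_{i\le n}\bigl(R_\infty\mathrm{OPT}(x_i)+3\delta\bigr).$$
It therefore satisfies (4) with $3\delta$ in place of $\delta$, which is all that the lower bound in Appendix C.3 uses. Its regret under $p$ is $1/b$ times the discrete regret under $p_b$. Changing $\delta$ by a constant factor does not affect the leading term, so the two bounds match. ∎
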